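# Graph Isomorphism Is Easy on Average Inside Every Weisfeiler-Lehman Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) that aggregate over immediate neighbors cannot separate graphs in the same class of the 1-dimensional Weisfeiler-Lehman (WL) test. Hierarchies of stronger networks remove this limitation, but their universal levels are not known to be efficiently computable. Here, we let an adversary choose the WL class and draw the input uniformly from it. We give one polynomial-time algorithm that computes a canonical form for almost all members of every WL class, with no assumption on degrees, density or color classes. This covers at once all distributions whose likelihood a message-passing network can compute. Then, we show that the higher-dimensional WL tests do not have this property: in some classes of bounded-degree graphs, almost every member requires dimension linear in the number of nodes.

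## 1 Introduction

GNNs are commonly compared by the graphs they can tell apart. Li et al. (2019) arranged them in a hierarchy $\mathcal G(D_1),\mathcal G(L_1),\mathcal G(D_2),\dots$ according to the region over which a node aggregates. The lowest level is bounded by the 1-WL test (Xu et al., 2019). High enough levels discriminate all graphs of a given size, but the aggregator used to prove this minimizes over all relabelings of the nodes. This leaves open how much of what 1-WL misses can be recovered in polynomial time.

In the worst case, this is the graph isomorphism problem. On a uniformly random graph the question is empty, because 1-WL already succeeds. In this work, we take the worst case over everything that $\mathcal G(D_1)$ can see, and average only over what it cannot see. An adversary fixes the complete output of the 1-WL test, and the input is a random graph with that output.

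We prove that canonical forms can be computed in polynomial time in this model, whatever the adversary does. The proof rests on a structure theorem. After a normalization, a typical member of any WL class consists of a part with canonical cells of logarithmic size, and a part whose components each have at most one cycle.

We also prove that no sublinear level of the $k$-WL hierarchy gives the same guarantee. Hard parity obstructions can appear in a uniformly random member of a WL class without being planted.

## 2 Related Work

Xu et al. (2019) and Morris et al. (2019) related message passing to 1-WL. Li et al. (2019) and Papp & Wattenhofer (2022) compared local extensions of it in the worst case. The best known worst-case bound for canonical forms is quasipolynomial (Babai, 2019). To our knowledge, it was also the best average-case bound valid for every WL class.

Polynomial average-case bounds have been proved one distribution at a time. Babai et al. (1980) treated $G(n,1/2)$. Anastos et al. (2025) and Verbitsky & Zhukovskii (2025) completed the case of $G(n,p)$ for all $p$. The closest work is Isaev et al. (2026), who treated random regular graphs of large degree, while bounded degrees are covered by Luks (1982). The $d$-regular graphs on $n$ nodes form a single WL class. Our theorem implies polynomial time for all these distributions, although with worse exponents.

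Newman & Martin (2014) studied random graphs with a prescribed equitable partition. Arvind et al. (2017) and Kiefer et al. (2015) characterized the WL classes containing only one isomorphism type, and our treatment of star blocks is guided by their analysis. Resampling the neighborhoods of two nodes is a standard device (see Cook, 2017), and Isaev et al. combine switchings with Littlewood-Offord bounds. Our counting of sparse symmetries is in the spirit of McKay & Wormald (1984).

Our lower bound uses the parity gadgets of Cai et al. (1992), the connection with linear equations of Atserias et al. (2009), and the width argument of Ben-Sasson & Wigderson (2001). O'Donnell et al. (2014) obtained random hard instances by planting such gadgets. Our instances mix easy and hard constraints, as do the random formulas of Achlioptas et al. (2004).

## 3 Background

Input graphs are simple, have node set $\{1,\dots,n\}$, and may carry discrete node features. We write $e(X,Y)$ for the number of adjacent pairs in $X\times Y$, counted with multiplicity in a multigraph. The regions $D_k(v)$ and $L_k(v)$ of Li et al. are the unions of the closed walks at $v$ of length at most $2k$ and $2k+1$.

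A partition of the nodes into *cells* is *equitable* if nodes in the same cell send equally many edges to each cell. The 1-WL test computes the coarsest equitable partition that respects the features, in a canonical order. We call its parts $V_1,\dots,V_q$ the *color classes*. Each node of $V_i$ has $d_{ij}$ neighbors in $V_j$.

**Definition 1.** The *WL class* of $G$ is the set of all graphs on $\{1,\dots,n\}$ that 1-WL does not distinguish from $G$.

**Definition 2.** A *partial canonical form* maps each graph either to an isomorphic graph or to "fail", and gives identical outputs on isomorphic inputs.

If it succeeds on $G$, it separates $G$ from every non-isomorphic graph, typical or not. We use two published algorithms.

- **Bounded degree** (Luks, 1982; Babai & Luks, 1983). For fixed $\Delta$, canonical forms of node-colored graphs of maximum degree at most $\Delta$ can be computed in polynomial time.
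- **Small cells** (Schweitzer & Wiebking, 2019). Let $T$ be a set with an ordered partition into cells of size at most $L$. Consider an object built from elements of $T$ by repeatedly forming finite sets and tuples. A canonical labeling of this object, with its partition, can be computed in time $2^{O(L)}$ times a polynomial in the input size.

Integers and multisets can be encoded in such objects.

## 4 Block Framework for WL Classes

A *block* of a graph is the subgraph inside one color class, or the bipartite graph between two. Every graph with the same color classes, features and numbers $d_{ij}$ as $G$ lies in the WL class of $G$. Thus, conditioned on its color classes, a uniform member of a WL class has independent blocks, each a uniform regular or biregular graph.

We complement every block of density above $1/2$ and call the resulting colored graph $\widehat G$. This step depends only on the WL class and preserves isomorphisms.

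Three random models describe the parts of $\widehat G$ with high degree. The third arises when several blocks are composed.

**Definition 3.** Let $A$ have $N$ nodes of degree $d$ and let $B$ have $M$ nodes of degree $k$, where $d\ge k\ge2$ and $dN=kM$. A *random block* has one of three types.

- **R:** a uniform simple $d$-regular graph on $A$, with $d\le (N-1)/2$. Here $B=A$ and $k=d$.
- **S:** a uniform simple bipartite graph between $A$ and $B$ with these degrees, with $k\le N/2$.
- **C:** the bipartite configuration model, in which the half-edges at $A$ are matched uniformly to those at $B$.

Partitions and automorphisms of a block always respect its sides. Throughout, $L=\lceil C_0\ln n\rceil$, and $d_0,C_0,C_0'$ are large absolute constants.

**Theorem 1.** *Consider a random block with at most $n^2$ edges, $d\ge d_0$ and $N\ge C_0'L$. With probability $1-O(n^{-5})$:*

1. *for some $w\in A$, running 1-WL with $w$ marked leaves only cells of size at most $L$ in $A$;*
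2. *every orbit of the automorphism group on $A$ has size at most $L$.*

Together with an analysis of the blocks of low degree, this gives a decomposition of the whole graph.

**Theorem 2.** *There is an isomorphism-invariant polynomial-time procedure that either fails or returns a set $T$ of nodes, with an ordered partition into cells of size at most $L$, such that every component of $\widehat G-T$ has at most one cycle. It fails on an $O(n^{-4})$ fraction of each WL class.*

## 5 Theoretical Properties

Our main result follows from this decomposition.

**Theorem 3.** *For every $\varepsilon\in(0,1)$, a partial canonical form can be computed deterministically in time $(n/\varepsilon)^{O(1)}$ that fails on at most an $\varepsilon$ fraction of every WL class. The exponent is an absolute constant.*

Averaging over classes gives the following.

**Corollary 1.** *Suppose a distribution gives equal probability to graphs in the same WL class. Then the algorithm succeeds with probability at least $1-\varepsilon$.*

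**Examples.** After a random relabeling, which does not affect success, the corollary applies to:

- $G(n,p)$ for every $p$, and uniform graphs with any prescribed degree sequence;
- random lifts of any base graph, of any order, with base nodes as features;
- every distribution proportional to $e^{f(G)}$, where $f$ is a $\mathcal G(D_1)$ network with an invariant readout;
- any of these conditioned on the event that 1-WL fails to identify the graph, however rare that event is.

On a connected input, $L_{n-1}(v)$ is the whole graph. Theorem 3 then supplies a polynomial-time replacement for the exhaustive aggregator of Li et al.

Regions of linear radius are necessary, even on average. Take two nodes with each feature in $\mathbb Z_\ell$, and join consecutive features by perfect matchings. Half of this WL class consists of single cycles and half of pairs of cycles. If $2k+1<\ell$, all regions $L_k(v)$ are paths, so at every layer a node's representation depends only on its feature.

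The 2-WL test solves this example. One might therefore expect a fixed dimension to suffice in every class. The next theorem rules this out.

**Theorem 4.** *There is $c>0$ such that for infinitely many $n$ some WL class has the following properties. Its members are connected, have no features, and have maximum degree at most $7$ and color classes of size at most $4$. For all but an $e^{-cn}$ fraction of its members $G$, the $\lfloor cn\rfloor$-dimensional WL test fails to distinguish $G$ from at least $2^{cn}$ pairwise non-isomorphic graphs.*

The size $4$ is optimal, since 2-WL identifies all graphs with color classes of size at most $3$ (Immerman & Lander, 1990). Table 1 collects the results.

| Method | Time | Identifies almost all members of every WL class? |
|---|---|---|
| $\mathcal G(D_k)$ or $\mathcal G(L_k)$, $2k+1<n/2$ | unrestricted | No |
| $k$-WL, $k\le cn$ | $n^{O(k)}$ | No (Theorem 4) |
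| Babai (2019) | quasipolynomial | Yes, all members |
| Theorem 3 | polynomial | Yes |

*Table 1: Discriminative power inside WL classes.*

## 6 Conclusion

We showed that almost all graphs in every WL class can be canonized in polynomial time, and that no WL test of sublinear dimension can do the same. The algorithm uses permutation group methods and large constants, so we do not propose it as a practical architecture. Our averages are over labeled graphs. The corresponding question for uniformly random isomorphism types is left open.

## 7 Appendixes

### 7.1 Conventions

In Sections 7.2–7.4, $n$ is any sufficiently large upper bound on the number of input nodes, and "whp" means with probability $1-O(n^{-5})$. Constants are chosen in the order $K,\delta,\eta,C_1,d_0,C_0,C_0'$.

The *density* $\alpha(X)$ of a set is its size divided by the size of its side or color class. Put
$$\lambda(X)=\ln(e/\alpha(X)),\qquad \Lambda(X)=|X|\lambda(X).$$
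The quantity $\Lambda(X)$ increases with $|X|$, and there are at most $e^{\Lambda(X)}$ sets of that size.

In the *independent model* for type S, each node of $B$ independently chooses a uniform $k$-subset of $A$. For type C it makes $k$ choices with replacement. For type R, the independent model is the uniform graph with $dN/2$ edges. The block is this model conditioned on all degrees in $A$ being $d$, and
$$\Pr(\text{all degrees in }A\text{ equal }d)\ge (e(d+1))^{-N}.\tag{1}$$
Indeed, there are at most $(e(d+1))^N$ degree sequences, and the constant one is the most likely. To see this, fix everything except how the non-common neighbors of two nodes are divided between them. In type C, divide all their edges. The number of divisions is a binomial coefficient, which does not decrease when the two degrees are brought closer.

### 7.2 Proof of Theorem 1

#### 7.2.1 A large cell must have a concentrated neighborhood

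For $S\subseteq A$, let $P_S$ be the coarsest equitable partition of the block that separates $S$ from $A\setminus S$. If $S$ is a cell of any equitable partition, then it is a cell of $P_S$.

Let $C$ be a cell of $P_S$, on a side with $N'$ nodes of degree $D$. Every node of $C$ sends the same number $m_Y$ of edges to each cell $Y$. Put
$$m=\max_Y m_Y,\qquad r=D-m.$$
In types R and S, call $Y$ *heavy* if $e(C,Y)>\frac23|C||Y|$. In type C no cell is heavy.

**Lemma 1.** *There is an absolute $K\ge1$ such that whp the following holds for all $S$ and all cells $C$ of $P_S$ with $|C|\ge L$. If each node of $C$ sends at most $r/4$ edges to heavy cells, then*
$$\Gamma:=\max\Big\{\ln(1+r),\frac rm\Big\}\le \frac K{|C|}\Big(\ln\binom N{|S|}+\ln\binom{N'}{|C|}+\ln n\Big).\tag{2}$$

*Proof.* Fix $S$ and $C$. Let $\mathcal E$ be the event that $C$ is a cell of $P_S$ with $r>0$. Choose $J=\lfloor|C|/1000\rfloor$ disjoint ordered pairs $(a_i,a_i')$ in $C$ uniformly at random, and let $U$ be their union. For each $i$, choose a uniform bijection between the edges at $a_i$ and those at $a_i'$.

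Corresponding edges $a_iy$ and $a_i'y'$ form a *couple*. To *flip* it is to replace it by the couple $a_iy',a_i'y$. In type C every couple is *free*. In types R and S, a couple is free if $y,y'\notin U$ and neither new edge is already present.

Flips of free couples commute, preserve freeness, and preserve the joint distribution of the block and the bijections. The probability space therefore splits into *cubes*. Each consists of the outcomes reachable from one outcome by flips, and carries the uniform distribution.

*Step 1: the partition is constant on the part of a cube lying in $\mathcal E$.* Run 1-WL from $S$ on two such outcomes, and suppose their partitions agree after some round. Call a node's vector of edge counts to the current cells its *profile*.

Since $a_i$ and $a_i'$ share a cell, flips do not change the profile of any node outside $U$. They also preserve the sum of the profiles of $a_i$ and $a_i'$. On $\mathcal E$ these two profiles are equal, so each is half of the sum. Hence all profiles agree, and so do the next partitions. By induction, the two outcomes have the same $P_S$ and the same final profiles.

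*Step 2: few outcomes of a cube lie in $\mathcal E$.* Start from an outcome in $\mathcal E$. Let $T_i$ count the free couples of pair $i$ whose ends $y,y'$ lie in different cells. These couples form a loopless multigraph on the cells, with maximum degree at most $2m$. Also $T_i\le2r$.

We bound in two ways the probability that random flips preserve the profile of $a_i$.

- The multigraph has a cut with $u\ge T_i/2$ edges. The number of edges from $a_i$ to one side of this cut is a constant plus a $\mathrm{Bin}(u,1/2)$ variable. This gives the bound $(1+T_i/2)^{-1/2}$.
- The multigraph has a forest with at least $T_i/(2m)$ edges. Given all other flips, the profile determines the flips on this forest. This gives the bound $2^{-T_i/(2m)}$.

By concavity of the logarithm, the smaller bound is at most $\exp(-T_i\Gamma/(4r))$. Different pairs are flipped independently, and by Step 1 the numbers $T_i,m,r$ are constant on the part of the cube in $\mathcal E$. Therefore
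$$\mathbb E\Big[\mathbf 1_{\mathcal E}\exp\Big(\frac\Gamma{4r}\sum_iT_i\Big)\Big]\le1.\tag{3}$$

*Step 3: many couples are free.* Fix a block in $\mathcal E$ satisfying the hypothesis on heavy cells. Consider a random couple, conditioned on its ends lying in two given non-heavy cells $Y,Y'$. We claim it is free with probability at least $1/10$. Only types R and S need an argument.

For $a,a'\in C$, let $Q_Y(a,a')$ be their number of common neighbors in $Y$, divided by $m_Y$. This matrix is positive semidefinite, and every row has mean $\rho_Y=e(C,Y)/(|C||Y|)\le2/3$. Subtracting $\rho_Y$ from every entry therefore leaves a positive semidefinite matrix with zero row sums. For independent uniform $a,a'$ we get
$$\mathbb E[(1-Q_Y)(1-Q_{Y'})]=(1-\rho_Y)(1-\rho_{Y'})+\mathbb E[(Q_Y-\rho_Y)(Q_{Y'}-\rho_{Y'})]\ge\tfrac19.$$
The left side is the probability that neither new edge is present. Conditioning on $a\ne a'$ only increases it. Each end lies in $U$ with probability at most $1/500$, which proves the claim.

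The ends of a random couple lie in different cells with probability $1-\sum_Y(m_Y/D)^2\ge r/D$. They lie in different non-heavy cells with probability at least $r/(2D)$. So the conditional mean of $T_i$ is at least $r/20$.

Apply Jensen's inequality to the pairs and bijections in (3). The expectation of $e^{J\Gamma/80}$, restricted to the blocks just considered, is at most $1$. Markov's inequality and a union bound over $S$ and $C$ give (2). ∎

Fix $\delta\le1/10$ so small that the right side of (2) is below $\ln2$ whenever $S$ and $C$ both have density above $1-\delta$. Call such sets *giant*. Put $\eta=1/(30K)$. A block is *narrow* if $k\le d^\eta$, and *wide* otherwise. Type R is always wide.

#### 7.2.2 Distribution of edges

**Lemma 2.** *Whp the following hold for all nonempty $X\subseteq A$ and $Y\subseteq B$, where $\alpha=\alpha(X)$ and $\lambda=\lambda(X)$.*

*(a) $e(X,Y)\le(1+\delta/2)\frac kN|X||Y|+O(\Lambda(X)+\Lambda(Y)+\ln n)$.*

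*(b) In types S and C, if $|X|\ge L$ and $\alpha\le1/2$, then $O(|X|(kd\alpha+\lambda))$ nodes of $B$ send two or more edges to $X$.*

*(c) If the block is narrow, $|X|\ge L$ and $d^{-1/3}\le\alpha\le1-\delta$, then for every $j$ there are $\Omega(\alpha^2M)$ nodes $b\in B$ with $e(X,\{b\})\notin\{0,j\}$.*

*Proof.* We first prove a tail bound. Fix disjoint $X,Z\subseteq A$ and put $A'=A\setminus Z$. In type R let $Y=Z$. Otherwise, let $Y$ be either a fixed subset of $B$ or the neighborhood of $Z$. Let $E=e(X,Y)$, and let $\mu$ be a deterministic upper bound on $|X|e(A',Y)/|A'|$.

For $x\in X$ and $x'\in A'\setminus X$, call an edge at one of them *private* if its other end is neither the other node nor a common neighbor. In type C, call all their edges private. Both nodes have the same number $f$ of private edges. Exchange the ends of each private edge at $x$ and each private edge at $x'$ at rate $1/f$. An exchange preserves $f$ and $Y$, so these moves define a reversible chain.

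Suppose $u$ and $u'$ of the private edges at $x$ and $x'$ end in $Y$. This pair decreases $E$ by one at rate $u(f-u')/f$ and increases it by one at rate $u'(f-u)/f$. The second rate is at most $e(\{x'\},Y)$, and the difference is $e(\{x\},Y)-e(\{x'\},Y)$.

Summing over pairs, the upward rate is at most $|A'|\mu$, and the downward rate exceeds it by at least $|A'|(E-\mu)$. Let $\Phi_t$ be the stationary flow from $\{E=t\}$ to $\{E=t-1\}$. Reversibility gives $\Phi_{t+1}\le\Phi_t\mu/t$ for $t>\mu$. Also $\Phi_t\le n^{O(1)}$, and $\Pr(E=t)\le\Phi_t$ for $t\ge\mu+1$. Hence, for fixed $\gamma>0$,
$$\Pr\big(E\ge(1+\gamma)\mu+t\big)\le n^{O(1)}(1+\gamma)^{-t}.\tag{4}$$

(a) For types S and C, use (4) with $Z=\emptyset$ and take a union bound. For type R, split $Y$ into $h$ nearly equal parts $Y_j$. By averaging, some split has $\sum_je(X\setminus Y_j,Y_j)\ge(1-1/h)e(X,Y)$. Apply (4) and a union bound to each term, with $\mu=d|X||Y_j|/(N-|Y_j|)$. Take $h$ large and $\gamma$ small in terms of $\delta$.

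(b) In type S, some split $X=X_1\cup X_2$ has at least half of the counted nodes adjacent to both parts. Apply (4) to $X_1$ and the neighborhood of $Z=X_2$, with $\mu=2kd\alpha|X|$. In type C, the probability of at least $u$ counted nodes is at most $\binom Mu(k\alpha)^{2u}\le(ekd\alpha|X|/u)^u$. A union bound finishes both cases.

(c) Work in the independent model, and expose all but two choices of a node $b$. With probability at least $1/2$, a quarter of $X$ and a quarter of $A\setminus X$ are still available. For type S this follows from $k\le N/2$ and Chebyshev's inequality.

The last two choices then add exactly one edge to $X$ with probability $\Omega(\alpha)$, and exactly two with probability $\Omega(\alpha^2)$. At least one of the resulting totals lies outside $\{0,j\}$. By the Chernoff bound, the claim fails for given $X,j$ with probability $e^{-\Omega(\alpha^2M)}$. Since $\alpha^2M\ge Nd^{1/3-\eta}$, this survives the conditioning (1) and a union bound over $X$ and $j$. ∎

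#### 7.2.3 Cells of equitable partitions

Put $s=\max\{L,\,N\exp(1-d^{\eta/4})\}$. A set of density at least $s/N$, on either side, has size at least $L$ and satisfies $\lambda\le d^{\eta/4}$.

**Lemma 3.** *Whp some component of the block meets $A$ in a giant set $A^*$, and every cell $S\subseteq A$ of every equitable partition satisfies $|S|<s$ or $S\supseteq A^*$.*

*Proof.* Assume the conclusions of Lemmas 1 and 2. In a wide block, let $X$ have density $\alpha\ge s/N$ on either side. Let $Y$ lie on the opposite side and have density at most $\min\{\alpha,1-\delta\}$. There are $\alpha kM$ edge ends at $X$. By Lemma 2(a), the fraction of them leading to $Y$ is at most
$$(1+\delta/2)\min\{\alpha,1-\delta\}+O(\lambda(X)/k).\tag{5}$$

*Components.* No union of components meets $A$ in a set $X$ with $s\le|X|\le(1-\delta)N$. In a wide block, the neighborhood of $X$ would have the same density and contradict (5). In a narrow block, each of the $d|X|/k$ neighbors sends all $k$ edges to $X$. This contradicts Lemma 2(c) if $\alpha\ge d^{-1/3}$, and Lemma 2(b) otherwise.

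Since $s\le N/4$, some component therefore meets $A$ in a giant set $A^*$, and $|A\setminus A^*|<s$.

*Giant cells.* Let $S\subseteq A$ be a giant cell of $P_S$. No cell is heavy for a giant cell, because simple blocks have density at most $1/2$. Lemma 1 and the choice of $\delta$ force $r=0$. Thus all neighbors of $S$ lie in one cell $C$, which is giant by counting edges. Applying Lemma 1 to $C$ shows that all its neighbors lie in $S$. So $S\cup C$ is a union of components, and $S\supseteq A^*$.

*Other cells.* Among all equitable partitions, take a largest non-giant cell $S\subseteq A$, and suppose $|S|\ge s$. Then $P_S$ has no giant cell in $A$, since such a cell would contain $A^*$ and be disjoint from $S$. So $S$ is a largest cell of $P_S$ in $A$.

In a wide block, let $C$ be a cell of $P_S$ of greatest density over both sides. In a narrow block, let $C=S$. Write $\alpha=\alpha(C)$ and $\lambda=\lambda(C)$.

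Apply Lemma 2(a) to $C$ and the union of its heavy cells. Since $|C|\ge C_0\ln n$ with $C_0$ large, this union has $O(\lambda)$ nodes. Thus Lemma 1 applies whenever $r$ exceeds a large constant times $\lambda$. As $\Lambda(S)\le\Lambda(C)$, it gives
$$\max\{\ln(1+r),\,r/m\}\le3K\lambda.\tag{6}$$

Suppose the block is wide. Then (5) gives $r\ge\delta D/4\ge\delta k/4$ and $m/D=O(\alpha+\lambda/k)$. The first term of (6) gives $\lambda=\Omega(\ln k)$, so $\alpha\lambda\to0$ as $d_0\to\infty$. The second gives $\alpha\lambda+\lambda^2/k=\Omega(1)$. This is impossible, since $\lambda^2/k\le d^{-\eta/2}$.

Suppose the block is narrow. Let $Y$ be a cell with $m_Y=m$. Each of its nodes sends the same number $j\ge1$ of edges to $C$. If $\alpha\ge d^{-1/3}$, Lemma 2(c) gives $r|C|=\Omega(\alpha^2M)$, and hence $r\ge\sqrt d$. Then (6) gives $\lambda\ge5\eta\ln d$. In either case, $\alpha\le d^{-4\eta}$.

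Since $k\ge2$, there is a set $X$, consisting of $C$ and at most one other cell in $A$, to which every node of $Y$ sends at least two edges. We have $|X|\le2|C|$ and $|Y|\ge m|C|/k$. Lemma 2(b) gives
$$m/d=O(k^2\alpha+k\lambda/d)=O(d^{-2\eta}).$$
Now (6) gives $\lambda=\Omega(d^{2\eta})$, contradicting $\lambda\le d^{\eta/4}$. ∎

#### 7.2.4 Dense blocks

Call a block *dense* if $d^{\eta/4}\ge\ln(eN)$, and *sparse* otherwise. For a dense block, $s=L$.

**Lemma 4.** *Whp a dense block has no giant orbit in $A$.*

*Proof.* A transitive group on at least two points contains an element without fixed points. So a giant orbit yields an automorphism $g$ fixing at most $\delta N$ nodes of $A$. We fix $g$ and represent the block by independent counts attached to positions. Two independent counts of the same mean $p$ agree with probability at most $e^{-\min\{p,1\}}$, if both are Poisson, or both are Bernoulli with $p\le1/2$.

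In a wide block, the positions are the possible edges. The counts are Bernoulli in types R and S and Poisson in type C, with means giving the correct expected degrees. Each node of $B$ has degree $k$ with probability $\Omega(k^{-1/2})$. In type R we use instead that the number of edges equals its mean with probability at least $N^{-2}$. By (1), the block is obtained by conditioning on an event of probability $e^{-O(M\ln d)}$.

Specify $g$ on both sides, in $e^{O(M\ln M)}$ ways. It moves at least half of the positions, so there are $\Omega(NM)$ disjoint pairs of positions whose counts must agree. The total probability is at most
$$\exp\big(O(M\ln(dN))-\Omega(M\min\{k,N\})\big).$$

In a narrow block, the positions are the possible neighborhoods of a node of $B$, as sets or multisets. Use the independent model with a Poisson number of nodes in $B$, of mean $M$. The counts are then independent and Poisson.

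Exposing all but two choices shows that each neighborhood has probability $O(N^{-2})$. Given all but one choice, at most one node moved by $g$ completes a $g$-invariant neighborhood. So $g$ moves a random neighborhood with probability at least $1/2$. Pairing positions along the cycles of $g$, and using (1), bounds the total probability by
$$\exp\big(O(N\ln(dN))-\Omega(\min\{M,N^2\})\big).$$

In the first case $k\ge d^\eta$, and in the second $M/N\ge d^{1-\eta}$. Both $d^\eta$ and $N$ exceed $\ln(dN)$ by as large a constant factor as we wish. Hence both bounds are at most $e^{-N}$. ∎

Theorem 1 follows for dense blocks. Apply Lemma 3 to the partition obtained by marking any $w\in A^*$, and to the orbit partition, which is equitable.

#### 7.2.5 Sparse blocks

The next lemma is stated generally because it is used again in Section 7.3.

A *typed multigraph* has color classes and typed half-edges. Each type $\tau$ belongs to one color class, whose nodes all have the same prescribed number of half-edges of that type. They are joined to half-edges of a type $\bar\tau$, possibly equal to $\tau$. Automorphisms preserve types, and equitability is required for each type.

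A random typed multigraph $\mathcal K$ is *$d$-spread*, where $d\ge3$, if:

- each node has degree at least $3$, and at most $d$ half-edges of any one type;
- every multiset $H$ of typed edges satisfies $\Pr(H\subseteq\mathcal K)\le\prod_{e\in H}(d^{10}/N_e)$, where $N_e$ is the size of the color class at either end of $e$.

**Lemma 5.** *There is an absolute $C_1$ with the following property. Let $\mathcal K$ be $d$-spread, with $n^{O(1)}$ nodes and all color classes of size at least $d^{100C_1}$. Then whp:*

*(a) every equitable partition whose cells all have density at most $d^{-C_1}$ has only cells of size less than $L$;*

*(b) no orbit has both size at least $L$ and density at least $d^{-C_1}$.*

*Proof.* We show that a violation yields a subgraph $H$ with an unusually short description.

In (a), let $O$ be a cell of size at least $L$, and put $\ell(C)=\ln(1/\alpha(C))$ for each cell $C$. In (b), let $O$ be the orbit and let $g$ be an automorphism with no fixed point in $O$. The cells are now the cycles of $g$, with their cyclic orders, and $\ell(C)$ is the logarithm of the size of the color class of $C$.

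In both cases, $\ell$ differs by $O(\ln d)$ between adjacent cells. Also $\ell\ge\ell_0$, where $\ell_0=C_1\ln d$ in (a) and $\ell_0=100C_1\ln d$ in (b).

Group the edges into *bundles*. In (a), a bundle consists of all edges with given end types and end cells. In (b), it consists of the images of one edge under powers of $g$, including parallel copies of the same types.

*The description.* It is a sequence of choices, each from a list determined by the earlier choices. Its length is the sum of the logarithms of the list sizes.

Begin by naming one node of $O$ in (a), or the set $O$ in (b). Whenever a node in an unknown cell $C$ is reached, give $|C|$ in unary and list the other members, as a set in (a) and in cyclic order in (b). This costs $(|C|-1)\ell(C)+O(|C|)$.

Process the known non-singleton cells one at a time. In (b), whenever none is waiting, continue from the least node of $O$ whose cell is unknown. To process a cell, go through its undescribed half-edges in order. For each, give a flag selecting one of the following cases, and then its far end.

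- For the first edge of a bundle, name the far end, at cost $\ln N_e$.
- For a later edge, name its bundle, at cost $\ln d$. In (a), name the far end within its known cell. In (b), the known cycles leave at most $d$ candidates.
- If the bundle is a perfect matching inside the current cell, treat even its first edge as a later edge. In (a) the far cell is known. In (b) the far end must be opposite on the cycle.

Call edges in the last two cases *cheap*. A cheap edge with far cell $C'$ costs at most $\ln N_e-\ell(C')+O(\ln d)$. Let $H$ be the multiset of all described edges. It has at least as many edges as there are nodes in processed cells, so $|H|\ge|O|$.

*Its length.* Consider a bundle of $t$ edges between distinct cells $C,C'$, with $a$ and $a'$ half-edges at each of their nodes. Since $t=a|C|=a'|C'|$, its number of cheap edges is
$$t-1\ge\tfrac12a(|C|-1)+\tfrac12a'(|C'|-1).$$
A bundle inside $C$ with $a$ half-edges per node has at least $\frac12a(|C|-1)$ cheap edges. For $a=1$ this uses the rule for matchings. Moreover, at least half of every described bundle is cheap.

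Let $\Sigma$ be the sum of $\ell(C')$ over cheap edges. Since all degrees are at least $3$,
$$\Sigma\ge\tfrac32\sum_C(|C|-1)\ell(C)-O(|H|\ln d),\qquad \Sigma\ge|H|\ell_0/2.$$
The opening choice costs at most $O(\ln n)+|O|\ell_0/50$. Combining these bounds with the spread condition gives
$$\text{length}+\ln\Pr(H\subseteq\mathcal K)\le O(\ln n)+\frac{|O|\ell_0}{50}-\frac\Sigma3+O(|H|\ln d)\le-5\ln n,$$
when $C_1$ and $C_0$ are large. The sum of $e^{-\text{length}}$ over all descriptions is at most $1$, so a union bound proves the lemma. ∎

Now consider a sparse block. If $k=2$, suppress the nodes of $B$ to obtain a multigraph on $A$. We check that the result is $d$-spread.

In a configuration model with $E$ edges, $u$ prescribed pairs of half-edges occur with probability at most $(e/E)^u$. This handles type C. For polylogarithmic degrees, the configuration model is simple with probability at least $e^{-d^2}$ (McKay, 1984; 1985). This handles types R and S when $|H|\ge d^2$.

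For smaller $H$, condition on its edges one at a time. A graph containing the next edge admits at least $dN/2$ switchings that remove it and keep the earlier edges. Each resulting graph arises at most $d^2$ times, so the conditional probability is at most $2d/N$. Thus the bound holds with $d^3$ in place of $d^{10}$. After suppressing $B$, summing over the at most $dN$ midpoints of each edge gives it with $d^7$.

The size condition of Lemma 5 holds because $d$ is polylogarithmic in $N$. Part (b) excludes a giant orbit. Take either the orbit partition or the partition obtained by marking $w\in A^*$. By Lemma 3, its cells in $A$ have size below $s$.

If one had size at least $L$, then $s=N\exp(1-d^{\eta/4})$. Every cell on either side would have density at most $ks/N\le d^{-C_1}$, contradicting Lemma 5(a). This completes the proof of Theorem 1. ∎

### 7.3 Proof of Theorem 2

**Computing orbits.** Suppose a block satisfies Theorem 1(1). For each $w$ with that property and each $a\in A$, apply the small-cells algorithm to the block with $w$ and $a$ distinguished, using the 1-WL cells obtained from $w$. The ground set is $A$, and a bipartite block is encoded by its multiset of neighborhoods.

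The least result over $w$ is a complete invariant of the block rooted at $a$. Sorting these invariants gives the orbits on $A$ in a canonical order, in time $2^{O(L)}n^{O(1)}=n^{O(1)}$.

We build $T$ by moving whole color classes into it. Every choice below depends only on the ordered class sizes and the numbers $d_{ij}$ of $\widehat G$, so no choice conditions the random blocks. The procedure fails if a required seed $w$ does not exist or a computed orbit has more than $L$ nodes.

Start by moving every color class of size less than $C_0'L$ into $T$, each as one cell. We obtain cells of size at most $C_0'L$, which proves the theorem after enlarging the constant in its statement.

The *core* is the 2-core of the current graph $\widehat G-T$. It is a union of color classes determined by the $d_{ij}$, since nodes of degree at most one can be deleted a class at a time.

**Removing high degrees.** Suppose $d_{ij}\ge d_0$ for some classes in the core. We exhibit a random block to which Theorem 1 applies, with a core class as its side $A$. We then move that class into $T$, partitioned into its orbits.

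If a core class has $d_{ii}\ge d_0$, use its block, of type R. If two core classes have $d_{ij},d_{ji}\ge2$ and one of these is at least $d_0$, use their block, of type S.

Otherwise, each core block either has all degrees below $d_0$ or is a bipartite star forest. Such a block is a configuration model conditioned on an event of probability at least a positive constant depending on $d_0$. For a star forest, no conditioning is needed.

Choose core classes $W_0,W_1$ such that each node of $W_0$ has at least $d_0$ neighbors in $W_1$. We grow a sequence of distinct core classes $W_0,\dots,W_t$ in which each node of $W_i$ has exactly one neighbor in $W_{i-1}$. Composing these relations gives maps $f_i:W_i\to W_0$ with fibers of equal size, at least $d_0$ when $i\ge1$.

Because $W_t$ lies in the core, it is adjacent to a core class $W\ne W_{t-1}$. If $W$ is new and its nodes each have one neighbor in $W_t$, append it. Otherwise, one of three cases occurs.

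1. **$W$ is new.** Replace the $W_t$-end of every edge between $W_t$ and $W$ by its image under $f_t$. This gives a bipartite multigraph on $W_0$ and $W$, with degrees at least $d_0$ and $2$.
2. **$W=W_i$ with $i\le t-2$.** Apply $f_t$ and $f_i$ to the two ends of these edges. This gives a bipartite multigraph on two copies of $W_0$, with degrees at least $d_0$.
3. **$W=W_t$.** Subdivide the edges inside $W_t$ and apply $f_t$ to their ends. This gives a bipartite multigraph with degree at least $d_0$ on $W_0$ and degree $2$ on the subdivision nodes.

The last block is independent of the maps $f_i$, and merging nodes of a configuration model produces another configuration model. So the result has type C, conditioned on an event of probability bounded below. Theorem 1 applies to its smaller side.

After at most $n$ repetitions, $d_{ij}<d_0$ throughout the core.

**Removing branch nodes.** A *branch node* has degree at least $3$ in the core. Form a multigraph $\mathcal K$ on the branch nodes, with an edge for each path between them whose interior nodes have core degree $2$. Closed paths give loops.

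The type of a half-edge is the pair formed by the first two color classes along its path. At a node of degree $2$, its class and the previous class determine the next class. Hence a type determines the entire sequence of classes, and distinct pairs $\{\tau,\bar\tau\}$ use disjoint sets of blocks. They are therefore independent.

If the paths of one type use a single block, they form a configuration model conditioned on an event of probability bounded below. Otherwise, their end edges lie in star blocks. These group the path ends into branch nodes uniformly at random, so the paths form an exact configuration model. Thus $\mathcal K$ is $d$-spread for an absolute constant $d$.

Its color classes have size at least $C_0'L$, and we take $C_0'\ge d^{100C_1}$. By Lemma 5(b), whp every orbit has density below $d^{-C_1}$. By Lemma 5(a), every orbit then has size below $L$.

To compute the orbits, replace each node of $\mathcal K$ by a colored path with one node per half-edge type, and subdivide the edges. The result has bounded degree. Canonical forms of its rooted versions give the orbits in a canonical order. Move the branch classes into $T$ with this partition.

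The remaining core has maximum degree $2$, so each component of $\widehat G-T$ has at most one cycle. We used at most $n+1$ events, each failing with probability $O(n^{-5})$. ∎

### 7.4 Proof of Theorem 3

Run the procedure of Theorem 2. We encode $\widehat G$ as an object over $T$.

For a rooted tree in $\widehat G-T$, define the code of a node recursively. It is the triple consisting of the node's color class index, its set of neighbors in $T$, and the multiset of its children's codes.

Encode a tree component by the set of root codes over all choices of root. Encode a component with a cycle by the sequences of codes of the trees hanging from that cycle, taking the set over all starting points and both directions. Tag the two kinds of component differently.

The object consists of the multiset of component codes and the colored graph induced on $T$. It has polynomial size. A bijection between the sets $T$ of two inputs carries one object to the other exactly when it extends to an isomorphism of the colored graphs $\widehat G$.

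Apply the small-cells algorithm, in time $2^{O(\ln n)}n^{O(1)}$. Rebuild the graph from the canonically labeled object, numbering the remaining nodes in lexicographic order of their codes. Then undo the complementations. Every step is isomorphism-invariant, so this is a partial canonical form.

The proofs used $n$ only as an upper bound on the number of nodes. Replacing it by a sufficiently large constant multiple of $n/\varepsilon$ gives the stated time and failure probability. ∎

### 7.5 Proof of Theorem 4

**The class.** Let $F_0$ be a simple graph on $h$ nodes, where $100$ divides $h$. Let $h/50$ nodes have degree $3$ and the others degree $4$, so that there are $2h-h/100$ edges. We choose $F_0$ below.

Take a color class $U_v=\mathbb F_2^2$ for each node and a color class $X_e=\mathbb F_2$ for each edge. For each incidence $v\in e$, prescribe degree $1$ from $U_v$ to $X_e$ and degree $2$ from $X_e$ to $U_v$.

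To dispense with features, add a path with one node per color class, joined to every node of that class. Attach two leaves to the first path node and one leaf to every other. The 1-WL test recovers the path, its order, and hence the classes. This defines a WL class of connected graphs with $n=\Theta(h)$ nodes and maximum degree at most $7$.

The six possible blocks between $U_v$ and $X_e$ are exactly the graphs of the nonconstant affine maps $\ell_{v,e}+c_{v,e}$. In a uniform member $G$, the linear parts $\ell_{v,e}$ are independent and uniform among the three nonzero linear forms.

For $t\in\mathbb F_2^{E(F_0)}$, obtain $G^t$ by adding $t_e$ to $c_{v,e}$ at one designated end of each edge $e$. Associate with $t$ the system
$$\ell_{u,e}(x_u)+\ell_{v,e}(x_v)=t_e\qquad(e=uv),\tag{7}$$
in unknowns $x_v\in\mathbb F_2^2$. If $G^t\cong G^{t'}$, the images of the nodes $0\in U_v$ solve (7) with right side $t+t'$.

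Identify an edge set $F$ with the sum of its equations. Let $\partial F$ be the set of nodes whose unknowns appear in that sum. The sets with $\partial F=\emptyset$ form a space $\mathcal Z$. Thus $G^t\not\cong G^{t'}$ unless $t+t'\in\mathcal Z^\perp$.

**There are many dependencies.** At each node, independently, all linear forms coincide with probability at least $1/27$. Such a node contributes at most one to the rank of (7). With probability $1-e^{-\Omega(h)}$, the rank is at most $2h-h/30$, so $\dim\mathcal Z\ge h/50$.

**Medium sets have large boundary.** For the moment, draw $F_0$ from the configuration model, with degrees $d_v$ and $D=\sum_vd_v$. Put
$$\rho=\frac1{3D}\sum_vd_v(d_v-1).$$
This constant is less than $1$, because some degrees equal $3$.

Fix $f$ and let $\phi=2f/D$. A given set of $2f$ half-edges is matched within itself with probability
$$\binom{D/2}{f}\Big/\binom D{2f}\le(D+1)(\phi/e)^fe^{O(f\phi)}.$$
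A node with one chosen half-edge always lies in the boundary. A node with two lies outside it with probability $1/3$. So the total over sets of $2f$ half-edges of the expected weight $\phi^{|\partial F|}$ is at most the coefficient of $x^{2f}$ in
$$\prod_v\Big(1+d_v\phi x+\binom{d_v}2\big(\tfrac13+\phi\big)x^2+4x^3+x^4\Big).$$
Evaluating at $x=\sqrt\phi$ bounds this coefficient by $\phi^{-f}\exp(\rho f+O(f\sqrt\phi))$. Hence
$$\mathbb E\sum_{|F|=f}\phi^{|\partial F|}\le(D+1)\exp\big(-(1-\rho-O(\sqrt\phi))f\big).$$

By Markov's inequality, there are constants $0<\beta<1/100$ and $\beta'>0$ such that, with $w=\lfloor\beta'h\rfloor$ and probability $1-e^{-\Omega(h)}$,
$$\beta h<|F|\le2\beta h\quad\Longrightarrow\quad|\partial F|>w.\tag{8}$$
The configuration model is simple with probability bounded below. We can therefore fix a simple $F_0$ for which (8) holds with probability $1-e^{-\Omega(h)}$ over $G$. Fix any $G$ satisfying (8) and the bound on $\dim\mathcal Z$.

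**The twists are invisible.** Call the empty set and single edges *derivable*. The sum of two derivable sets is derivable if its boundary has size at most $w$. By (8) and induction, every derivable set has at most $\beta h$ edges.

The derivable members of $\mathcal Z$ form a subspace $\mathcal Z_0$. A binary space of dimension $j$ contains a vector of weight at least $j$, so $\dim\mathcal Z_0\le\beta h$. Consequently, the graphs $G^t$ with $t\in\mathcal Z_0^\perp$ include at least $2^{h/100}$ isomorphism types.

Fix such a $t$. An assignment to the unknowns on a set $I$ of at most $w$ nodes is *consistent* if it satisfies every derivable equation with boundary in $I$. The empty assignment is consistent, because $t\perp\mathcal Z_0$. Restrictions of consistent assignments are consistent.

A consistent assignment on $I$ also extends to any $I'\supseteq I$ with $|I'|\le w$. The derivable equations with boundary in $I'$ are closed under sums. Any sum that eliminates the new unknowns is therefore derivable with boundary in $I$, and is already satisfied. By linear algebra, the system in the new unknowns is solvable.

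We use the bijective pebble game. If Duplicator wins with $j+1$ pairs of pebbles, then $j$-WL does not distinguish the graphs (Cai et al., 1992; Hella, 1996). Play on $G$ and $G^t$ with $\lfloor w/2\rfloor$ pairs. Duplicator maintains a consistent assignment on each $v$ for which $U_v$ is pebbled, and on both ends of each $e$ for which $X_e$ is pebbled.

After a pair is lifted, she defines her bijection separately on each color class, extending the assignment to the one or two nodes concerned. On $U_v$ she translates by $x_v$. On $X_e$ she translates by $\ell_{u,e}(x_u)$, where $u$ is the undesignated end of $e$. On the added path and leaves she uses the identity.

She keeps the extension belonging to the class in which the next pebble is placed. Equation (7) ensures that adjacency between pebbled nodes is preserved, so she wins. Thus $(\lfloor w/2\rfloor-1)$-WL distinguishes $G$ from none of these graphs $G^t$. Since $w=\Theta(n)$, the theorem follows. ∎
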